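# Efficient Quasi-Randomization Estimation from Unlinked Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-probability sample and its reference sample usually share units that cannot be identified. The standard estimators of participation probabilities avoid this difficulty by solving equations that are linear in the two samples. We ask how much information these equations lose. Under Poisson sampling, we show that one identity of Good–Turing type generates all unbiased estimating functions of a covariate cell. The best linear equation is locally minimax if and only if the number of distinct covariate patterns is negligible relative to the population size. Otherwise an explicit correction improves on it. For cells of bounded size, we find the efficiency bound for the participation model and the population mean, and attain it without matching any records. The information is determined by an effective linkage rate, which is at most the reciprocal of the mean cell size and has a closed form in the limit of a small reference sampling fraction. The gain over the best linear equation can be arbitrarily large.

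**Keywords:** Data combining, non-probability sample, unknown overlap, participation probabilities, Good–Turing formula, semiparametric efficiency.

## 1. Introduction

Survey statisticians have combined overlapping samples at least since Hartley (1962), whose multiple frame estimators require the frame memberships of each sampled unit. When common identifiers are missing, the traditional remedy is record linkage (Fellegi and Sunter, 1969). Administrative files and volunteer panels have brought the problem back in a harder form. Participation in such a "convenience" sample has unknown probabilities, which are estimated with the help of a probability "reference" sample. The variables common to the two samples, such as age, sex and area, often divide the population into small groups without singling out individuals.

Several quasi-randomization methods work without linkage. Chen, Li and Wu (2020, hereafter CLW) estimate the population likelihood by a pseudo-likelihood. Elliott (2009), Wang, Valliant and Li (2021) and Savitsky et al. (2023) model the origin of each record in a combined file. Beresovsky, Gershunskaya and Savitsky (2023) compare CLW with implicit logistic regression (ILR) on the stacked samples and with its pseudo-likelihood version (PILR). They argue that the overlapping units need not be identified, while noting that identifying them might improve efficiency. Beaumont et al. (2024) improve on CLW through best linear unbiased (BLU) estimation. Under Poisson sampling, their equation is the best linear one.

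Another group of methods uses the overlap. Kim and Tam (2021) and Liu, Scholtus and De Waal (2023) identify it by matching or classification. Račinskij, Smith and van der Heijden (2019) estimate its size from a linkage model. Morikawa and Kim (2026) derive a semiparametric efficiency bound when both inclusion indicators are recorded and both samples observe the outcome. We know of no efficiency bound for the unlinked samples that the first group of methods uses.

In this paper we ask whether linear equations are the best one can do when the overlap is unknown. The answer depends on the number $K$ of distinct patterns of the common variables among the $N$ population units. If $K/N\to0$, no estimator improves on BLU in the local minimax sense. Otherwise the counts of identical records recover part of the benefit of linkage. For cells of bounded size we determine exactly how much.

Some ingredients have a long history. Unknown cell sizes are incidental parameters (Neyman and Scott, 1948), as in the N-mixture models of Royle (2004). The use of unbiased estimating functions to describe efficiency in mixture models follows Lindsay (1983) and Amari and Kawanabe (1997). Our identity combines two binomial versions of the formula of Good (1953) and Robbins (1956). One of the match probabilities it yields appears in the disclosure risk measure of Skinner and Elliot (2002).

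Section 2 introduces the setup and finds all unbiased estimating functions. Section 3 gives the efficiency results and a numerical illustration, and Section 4 concludes. The longer proofs are in the Appendices.

## 2. Estimation of participation probabilities from unlinked samples

### 2.1 Setup and notation

A population $U$ of size $N$ is divided into $K$ *cells*. Two units share a cell if they agree on every variable recorded in both samples. A cell has a size $M$, a multiset $Y$ of $M$ outcomes, and a covariate vector $x$ determined by the common variables. Different cells may have the same $x$. Cell sizes are unknown. We add a subscript $k$ when the cell must be specified.

Let $I_{ci}$ and $I_{ri}$ indicate membership of unit $i$ in the convenience sample $S_c$ and the reference sample $S_r$. We assume the following.

- **A1.** All the indicators $I_{ci}$ and $I_{ri}$ are independent given the population.
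- **A2.** $P\{I_{ci}=1\}=p$ with $\operatorname{logit}p=\beta^Tx$, and $P\{I_{ri}=1\}=r$ with $r=r(x)\in(0,1)$ known.
- **A3.** The data from a cell are $O=(x,Y_c,B)$. Here $Y_c$ is the multiset of outcomes of its units in $S_c$, and $B$ is the number of its units in $S_r$.

Thus we know which records belong to the same cell, but not which belong to the same unit. Write

$$A=|Y_c|,\quad q=1-p,\quad s=1-r,\quad \theta_c=q/p,\quad \theta_r=s/r,$$

$$Z_c=A-Mp,\qquad Z_r=B-Mr,\qquad D=A/p-B/r .$$

If $M$ were known, the score of the cell for $\beta$ would be $xZ_c$.

### 2.2 Linear estimating equations

The CLW, PILR and ILR estimators solve $\sum_k x_kh_kD_k=0$, with $h$ equal to $p$, $pq/(1+p)$ and $pqr/(p+r)$, respectively. Since $E[DZ_c]=Mq$ and $ED^2=M(\theta_c+\theta_r)$, the best weight is

$$h_0=\frac{q}{\theta_c+\theta_r}=\frac{pqr}{p+r-2pr},$$

which gives the BLU equation.

To compare amounts of information, define an increasing function $j$ on $[0,1]$ by

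$$\frac1{j(\rho)}=\frac1{pq}+\frac{\theta_r}{q(q+\rho p)}. \tag{1}$$

The BLU equation has information $j(0)=q^2/(\theta_c+\theta_r)$ about $\beta^Tx$ per population unit. With perfect linkage, the Bernoulli likelihood for $I_c$ on $S_c\cup S_r$ has information $j(1)=pqr/(p+r-pr)$. For small $r$, the ratio $j(1)/j(0)$ is close to $1/q$, so linkage matters most when the convenience sample is large.

### 2.3 All unbiased estimating functions

Call $g(O)$ *unbiased* if its mean is zero in every cell, whatever $M\ge0$ and $Y$ may be. Such a function vanishes when $A=B=0$, so its sum over cells involves only observed records. For a function $\varphi(O)$, define

$$\mathcal D_c\varphi=\sum_{y\in Y_c}\varphi(x,Y_c\setminus y,B),\qquad \mathcal D_r\varphi=B\,\varphi(x,Y_c,B-1),$$

where $Y_c\setminus y$ removes one copy of $y$. Put

$$\mathcal L\varphi=(A-B)\varphi+\theta_c\mathcal D_c\varphi-\theta_r\mathcal D_r\varphi .$$

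**Theorem 2.1.** *A function $g$ is unbiased if and only if $g=\mathcal L\varphi$ for some $\varphi$. Moreover, in every cell,*

$$E[Z_c\mathcal L\varphi]=E[(M-A)\varphi]=\theta_cE[\mathcal D_c\varphi],\qquad E[Z_r\mathcal L\varphi]=-E[(M-B)\varphi]. \tag{2}$$

*Proof.* For each unit $i$ of the cell,

$$E[I_{ci}\,\varphi(x,Y_c\setminus y_i,B)]=pE[\varphi\mid I_{ci}=0]=\theta_c^{-1}E[(1-I_{ci})\varphi].$$

Summing over $i$ gives $\theta_cE[\mathcal D_c\varphi]=E[(M-A)\varphi]$. In the same way, $\theta_rE[\mathcal D_r\varphi]=E[(M-B)\varphi]$. Subtraction eliminates $M$ and gives $E[\mathcal L\varphi]=0$. The rest of (2) follows from

$$A\mathcal L\varphi=\mathcal L(A\varphi)+\theta_c\mathcal D_c\varphi,\qquad B\mathcal L\varphi=\mathcal L(B\varphi)-\theta_r\mathcal D_r\varphi .$$

Conversely, let $g$ be unbiased. Define $\varphi$ by recursion on $A+B$:

$$\varphi=0\ \text{ if }A=B,\qquad \varphi=\frac{g-\theta_c\mathcal D_c\varphi+\theta_r\mathcal D_r\varphi}{A-B}\ \text{ if }A\ne B. \tag{3}$$

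Then $\tilde g=g-\mathcal L\varphi$ is unbiased and vanishes when $A\ne B$. Suppose it also vanishes when $A=B<m$. Its mean in a cell of size $m$ is then $(pr)^m\tilde g(x,Y,m)$, so it vanishes when $A=B=m$. By induction, $\tilde g=0$. ∎

**Remark 1.** Since $\mathcal L1=D$, the linear equations are those for which $\varphi$ depends only on $x$.

**Remark 2.** If $\varphi$ depends only on $(x,A)$, the equation $\sum_k\mathcal L\varphi=0$ is a calibration equation:

$$\sum_{i\in S_c}\{\varphi(x_i,A_i)+\theta_{ci}\,\varphi(x_i,A_i-1)\}=\sum_{i\in S_r}\frac{\varphi(x_i,A_i)}{r_i}.$$

Here $A_i$ is the number of convenience records in the cell of unit $i$. Each participant represents itself with count $A_i$, and represents $\theta_{ci}$ non-participants with count $A_i-1$. This equation is unbiased under any reference design that has inclusion probabilities $r_i$ and is independent of $S_c$.

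## 3. Theoretical properties

### 3.1 When linear equations are efficient

Consider a sequence of fixed populations with $N\to\infty$ and arbitrary cell sizes $M_k\ge1$. We use two regularity conditions.

- **C1.** The covariates are uniformly bounded and include an intercept, $\beta$ lies in a given open ball, and $r(x)$ is bounded away from 0 and 1.
- **C2.** The smallest eigenvalue of $N^{-1}\sum_kM_kx_kx_k^T$ is bounded away from 0.

Define

$$J_0=\sum_kM_k\,j_k(0)\,x_kx_k^T,\qquad J_+=\sum_kM_k\,j_k(1/M_k)\,x_kx_k^T,\qquad W=\sum_kx_kx_k^T .$$

We correct the BLU function using the ILR residual of the cell:

$$g_t=h_0D+t\,\mathcal L\varphi_0,\qquad \varphi_0=\frac{pB-rA}{A+B+1}. \tag{4}$$

Let $\hat\beta_t$ be the result of one Newton step for $\sum_kx_kg_{t,k}=0$, starting from the CLW estimator computed over the closed ball. Then $\hat\beta_0$ is the one-step BLU estimator.

To compare arbitrary estimators, let $\mathcal N$ consist of the pairs $(\beta',U')$ such that $|\beta'-\beta|\le N^{-1/4}$ and $U'$ is obtained by deleting at most $N^{3/4}$ units from $U$. For a fixed vector $u\ne0$, define the local risk

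$$R(\hat\beta;u,J)=\lim_{L\to\infty}\liminf_{N\to\infty}\sup_{\mathcal N}E_{\beta',U'}\min\left\{\frac{[u^T(\hat\beta-\beta')]^2}{u^TJ^{-1}u},\,L\right\}.$$

The BLU estimator has $R(\hat\beta_0;u,J_0)=1$. We call it *locally minimax* if no estimator has a smaller value for any $u$.

**Theorem 3.1.** *Assume A1–A3 and C1–C2.*

*(a) There are constants $t,\delta>0$, depending only on the bounds in C1, such that $V^{-1/2}(\hat\beta_t-\beta)\Rightarrow N(0,I)$ for matrices $V$ satisfying*

$$V\preceq(J_0+\delta W)^{-1}.$$

*(b) Every estimator satisfies $R(\hat\beta;u,J_+)\ge1$ for every $u\neq0$.*

*(c) The BLU estimator is locally minimax if and only if $K/N\to0$.*

The proof is given in Appendix A.

**Remark 3.** Since $J_+-J_0$ is at most a constant multiple of $W$, parts (a) and (b) agree in order. Each cell, however large, holds a constant order of information that linear equations miss.

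### 3.2 The efficiency bound and an efficient estimator

To find the exact bound when cells are small, we use a superpopulation model.

- **C3.** The cells $(x_k,Y_k)$, $k=1,\dots,K$, are independent draws from an unknown law $G$. The outcomes have a known bound, $0\le M\le M_{\max}$ for a known $M_{\max}$, and $E[Mxx^T]$ is positive definite.

Apart from these conditions and C1, $G$ is unrestricted. Empty cells are now allowed, so $K$ counts possible patterns. The target mean is $\mu=E\sum_{y\in Y}y/EM$, and $\mu_K$ denotes the finite population mean.

Let $P$ be the law of $O$, and let $\mathcal Z=\{\mathcal L\varphi:\varphi\in L^2(P)\}$. Appendix B shows that $\mathcal Z$ is closed. Write $\Pi$ for orthogonal projection onto $\mathcal Z$. With $T=\sum_{y\in Y_c}(y-\mu)/p$, the Hájek estimating function, define

$$e=\Pi Z_c,\qquad J=E[e^2xx^T],\qquad \kappa=J^{-1}E[x(T-\Pi T)Z_c],$$

$$\psi_\beta=J^{-1}xe,\qquad \psi_\mu=\frac{T-\Pi T-\kappa^Txe}{EM}. \tag{5}$$

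Although $Z_c$ is unobserved, (2) lets us estimate its projection. Let $\xi_1,\xi_2,\dots$ list the monomials in $A$, $B$, the coordinates of $x$ and the power sums of $Y_c$, each rescaled to be bounded by 1. Choose integers $n=n_K\to\infty$ with $n\le K$, and set

$$\mathcal F=\Big\{\sum_{l\le n}t_l\xi_l:\ \sum_l|t_l|\le\log n\Big\}.$$

The estimator uses sample splitting, as in Schick (1986).

1. Assign the cells to two folds by independent fair coin tosses.
2. On the first fold, compute the CLW estimator $\tilde\beta$ and its Hájek mean $\tilde\mu$. At these values, solve the convex quadratic programs
$$\hat\varphi_1\in\arg\min_{\mathcal F}\sum\{(\mathcal L\varphi)^2-2\theta_c\mathcal D_c\varphi\},\qquad \hat\varphi_2\in\arg\min_{\mathcal F}\sum(T-\mathcal L\varphi)^2 .$$
3. On the second fold, holding $\hat\varphi_1$ and $\hat\varphi_2$ fixed, take one Newton step from $(\tilde\beta,\tilde\mu)$ for
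$$\sum x\,\mathcal L\hat\varphi_1=0,\qquad\sum(T-\mathcal L\hat\varphi_2)=0.$$
4. Exchange the folds and average the two results to obtain $(\hat\beta,\hat\mu)$.

Cells absent from both samples contribute nothing to these sums.

**Theorem 3.2.** *Under A1–A3, C1 and C3, the efficient influence function for $(\beta,\mu)$ is $(\psi_\beta,\psi_\mu)$. The estimator $(\hat\beta,\hat\mu)$ is asymptotically linear with this influence function, and hence efficient. In addition,*

$$\sqrt K(\hat\mu-\mu_K)\Rightarrow N(0,V_\mu),\qquad V_\mu=E\operatorname{Var}(\psi_\mu\mid x,Y),$$

*and no regular asymptotically linear estimator of $\mu$ has a smaller asymptotic variance about $\mu_K$.*

The proof is given in Appendix B.

### 3.3 Analysis of the relative efficiency

For $x$ with $E[M\mid x]>0$, define the *effective linkage rate* $\rho=\rho(x)$ by

$$E[e^2\mid x]=E[M\mid x]\,j(\rho).$$

Then $J=E[Mj(\rho)xx^T]$. The value 0 corresponds to the BLU equation and the value 1 to perfect linkage.

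Let $\lambda(x)=E[M\mid x,M\ge1]$ be the mean size of an occupied cell. Let $P^*$ describe a randomly chosen population unit with covariate $x$, together with its cell. Under $P^*$, cells are weighted by their size. Some formulas use one more condition.

- **C4.** Given $x$ and $M$, the outcomes in a cell are independent, with a common law that depends only on $x$. Its mean is $m(x)$ and its variance is $\sigma^2(x)$.

**Theorem 3.3.** *Assume the conditions of Theorem 3.2.*

*(a) For almost every such $x$, the rate $\rho(x)$ is well defined and*

$$c/\lambda(x)\le\rho(x)\le1/\lambda(x),$$

*where $c>0$ depends only on the bounds in C1.*

*(b) If $r\to0$ with $p$ and the law of the cell given $x$ held fixed, then*

$$\rho\to\rho_0=\frac{\operatorname{Var}^*\{P^*(I_c=1\mid Y_c)\}}{pq}.$$

*When all occupied cells have the same size, $\rho_0=1/\lambda$, so the upper bound in (a) is sharp. Under C4, with $f_a=P(A=a\mid x)$,*

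$$P^*(I_c=1\mid Y_c)=\frac{Af_A}{Af_A+\theta_c(A+1)f_{A+1}}. \tag{6}$$

*(c) Under C4, put $\Delta=m(x)-\mu$ and $\mathbf d=E[Mx\Delta\{pq-j(\rho)\}/p]$. Then*

$$(EM)^2V_\mu=E\left[M\left\{\theta_c\sigma^2+\Delta^2\,\frac{pq-j(\rho)}{p^2}\right\}\right]+\mathbf d^TJ^{-1}\mathbf d .$$

*If the participation model is saturated, so that the values of $x$ form a basis, this becomes*

$$(EM)^2V_\mu=E\left[M\left\{\theta_c\sigma^2+\frac{\theta_r\Delta^2}{1+\rho p/q}\right\}\right]. \tag{7}$$

The proof is given in Appendix C.

**Remark 4.** Formula (6) is the probability that a population unit belongs to $S_c$, given the number of convenience records that look like it. It requires no model for the cell sizes. Its empirical version at $A=1$ is the estimated probability of a correct unique match in Skinner and Elliot (2002). The limit $\rho_0$ is the share of the variance of $I_c$ that these probabilities explain.

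**Remark 5.** In a saturated model, all the linear methods reduce to poststratification, whose variance is (7) with $\rho=0$. The efficient estimator divides the contribution of the reference sample by $1+\rho p/q$.

### 3.4 Numerical illustration

By (1), the information gain $j(\rho)/j(0)$ tends to $1+\rho_0p/q$ as $r\to0$. ILR and BLU have the same efficiency in this limit. Table 1 evaluates the gain under C4.

For cells of equal size $\lambda$, the gain is $1+p/(q\lambda)$, which is unbounded as $p\to1$. When half of the units are alone in their cells and half are in pairs, Theorem 3.3(b) gives $(1+q)/(2q)+p/(2+4q)$.

**Table 1.** Limiting information of the efficient estimator relative to BLU.

| Cell sizes | $p=0.2$ | $p=0.5$ | $p=0.8$ | $p=0.95$ |
|---|---|---|---|---|
| All 1 (equivalent to linkage) | 1.25 | 2.00 | 5.00 | 20.00 |
| Half of the units alone, half in pairs | 1.16 | 1.63 | 3.29 | 10.93 |
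| All 2 | 1.13 | 1.50 | 3.00 | 10.50 |
| All 5 | 1.05 | 1.20 | 1.80 | 4.80 |
| All 20 | 1.01 | 1.05 | 1.20 | 1.95 |

The gain is slight at low participation rates. For a file covering most of the population, it is substantial even when no unit has a unique pattern.

## 4. Concluding remarks

When the common variables are coarse, the best linear equation is locally minimax among all estimators. When they are detailed, the counts of identical records carry further information, even if some of the variables have no role in the participation model. For cells of bounded size, all of this information can be recovered without deciding which records match.

The efficiency results assume Poisson sampling and a correct participation model. The nonlinear equations also rely on a unit being assigned to the same cell in both files, so recording errors can bias them. Theorem 3.3(b) is a limit of efficiency bounds, with $K\to\infty$ taken first, and we have not studied finite-sample performance. Efficiency under clustered designs or misrecorded common variables is not addressed here.

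## Appendix A. Proof of Theorem 3.1

Constants in bounds for a single cell depend only on C1. In particular, they do not depend on $M$.

### A.1 Part (a)

**The gain in one cell.** Write $F=\mathcal L\varphi_0$. Since $D=Z_c/p-Z_r/r$, (2) gives

$$E[F(Z_c-h_0D)]=h_0\theta_r\,E[(Z_r/s-Z_c/q)\varphi_0].$$

The increments of $\varphi_0$ are

$$\varphi_0(a,b)-\varphi_0(a+1,b)=\frac{(p+r)b+r}{(a+b+1)(a+b+2)},$$

$$\varphi_0(a,b+1)-\varphi_0(a,b)=\frac{(p+r)a+p}{(a+b+1)(a+b+2)}.$$

Apply the binomial identity $E[Z_cf(A)]=Mpq\,E[f(A'+1)-f(A')]$, where $A'\sim\mathrm{Bin}(M-1,p)$, and its analogue for $B$. The denominators that occur are at most $2M(2M+1)\le6M^2$. Hence $-E[Z_c\varphi_0]/q$ and $E[Z_r\varphi_0]/s$ are each at least $pr(p+r)/6$. It follows that

$$E[F(Z_c-h_0D)]\ge c_0>0\qquad\text{for all }M\ge1 .$$

Next, rearranging the definition of $\mathcal L$ gives

$$F=-\frac{prD^2}{A+B+1}+\theta_cA\{\varphi_0(A-1,B)-\varphi_0\}+\theta_rB\{\varphi_0-\varphi_0(A,B-1)\}. \tag{8}$$

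By the increment formulas, the last two terms are bounded, as are their first two derivatives in $\eta=\beta^Tx$. We have $ED^{16}=O(M^8)$. Also $E(A+1)^{-8}=O(M^{-8})$, because $E[1/\{(A+1)\cdots(A+8)\}]\le(Mp)^{-8}$. By Cauchy–Schwarz, $EF^4=O(1)$. In particular, $EF^2\le C_0$ for some constant $C_0$.

Take $t=c_0/C_0$ and $\delta=c_0^2/C_0$. For every $M\ge1$,

$$2E[g_tZ_c]-Eg_t^2=Mj(0)+2tE[F(Z_c-h_0D)]-t^2EF^2\ \ge\ Mj(0)+\delta. \tag{9}$$

**The variance.** Put $H=\sum_kx_kx_k^TE[g_{t,k}Z_{c,k}]$ and $\Omega=\sum_kx_kx_k^TEg_{t,k}^2$. The moment bounds give $Eg_t^2=O(M)$. By (9) and Cauchy–Schwarz, both $E[g_tZ_c]$ and $Eg_t^2$ lie between positive multiples of $M$. So the eigenvalues of $H$ and $\Omega$ are of order $N$.

Let $V=H^{-1}\Omega H^{-1}$. Since $(H-\Omega)\Omega^{-1}(H-\Omega)\succeq0$,

$$V^{-1}\succeq2H-\Omega\succeq J_0+\delta W.$$

**Linearization.** The CLW score at $\beta$ is $O_p(\sqrt N)$. With probability tending to one, the CLW objective is strongly concave on the ball, with modulus of order $N$. The starting value is therefore $\sqrt N$-consistent.

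Differentiating $Eg_t=0$ gives $E\,\partial_\eta g_t=-E[g_tZ_c]$. The function $D$ and its first two derivatives are $O(A+B)$, so (8) gives $\partial_\eta F=O(|D|+1)$ and $\partial_\eta^2F=O(M)$. Thus $\operatorname{Var}(\partial_\eta g_t)=O(M)$ and $\partial^2_\eta g_t=O(M)$. Taylor expansion yields

$$\hat\beta_t-\beta=H^{-1}\sum_kx_kg_{t,k}+o_p(N^{-1/2}).$$

**Normality.** At most $N^{3/4}$ cells have $M_k>N^{1/4}$. Dropping $tF$ in these cells changes the sum by a term of variance $o(N)$. In the same cells, write $h_0D$ as a sum over units. What remains is a sum of independent centered terms whose fourth moments total $O(N^{5/4})$. Lyapunov's theorem proves (a).

This argument holds along any sequence of pairs in $\mathcal N$. It also holds for $t=0$, with $V=J_0^{-1}$.

### A.2 Part (b)

For $M\ge1$, define

$$Q=\frac{(M-A)(M-B)}{Mqs}-M=-\frac{Z_c}q-\frac{Z_r}s+\frac{Z_cZ_r}{Mqs}.$$

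The three terms on the right are uncorrelated, so

$$E(Z_c+\gamma Q)^2=(q-\gamma)^2\frac{Mp}{q}+\gamma^2\,\frac{Mq+p}{q\theta_r}. \tag{10}$$

The minimum over $\gamma$ is $Mj(1/M)$. Let $\gamma_k\in[0,1]$ be the minimizer in cell $k$ at the parameter $\beta$.

**A submodel.** Put $\sigma_N^2=u^TJ_+^{-1}u$ and $w=J_+^{-1}u/\sigma_N$. Then $w^TJ_+w=1$, $u^Tw=\sigma_N$ and $|w|=O(N^{-1/2})$.

Fix $\tau_0>0$. For $|\tau|\le\tau_0$, use the parameter $\beta+\tau w$, and form $U'$ by retaining each unit of cell $k$ independently with probability

$$z=(1-N^{-1/3})\exp(-\tau\gamma_kx_k^Tw).$$

For large $N$, we have $1-2N^{-1/3}<z<1$.

Treat deleted units as absent from both samples. The pairs $\omega_i=(I_{ci},I_{ri})$ of the $M$ original units of a cell are then independent, with probabilities

$$\pi_{11}=zpr,\quad\pi_{10}=zps,\quad\pi_{01}=zqr,\quad\pi_{00}=1-z(1-qs).$$

By exchangeability, $Y_c$ is a uniform subsample of $Y$ given $(A,B)$. Hence $(A,B)$ is sufficient for $\tau$ in the observed data. The score of the cell is

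$$(x^Tw)\,E\Big[\sum_i\ell(\omega_i)\,\Big|\,A,B\Big],\qquad \ell(\omega)=(\partial_\eta-\gamma z\,\partial_z)\log\pi_\omega .$$

**Its information.** Define

$$v(\omega,\omega')=\mathbf 1[\{\omega,\omega'\}=\{11,00\}]-\frac{\pi_{11}\pi_{00}}{\pi_{10}\pi_{01}}\,\mathbf 1[\{\omega,\omega'\}=\{10,01\}],$$

and let $\Lambda=\sum_{i<l}v(\omega_i,\omega_l)$. Each summand has mean zero given the vector sum $\omega_i+\omega_l$ and the other units. Hence $E[\Lambda\mid A,B]=0$. By Jensen's inequality, the information of the cell is at most $(x^Tw)^2M\Gamma$, where

$$\Gamma=\frac1M\,E\Big\{\sum_i\ell(\omega_i)-\frac{\gamma\Lambda}{Mqs}\Big\}^2 .$$

Use the Hoeffding decomposition $v(\omega,\omega')=v_1(\omega)+v_1(\omega')+v_2(\omega,\omega')$, where $v_1(\omega)=E[v(\omega,\omega')\mid\omega]$. It gives

$$\Gamma=E\Big\{\ell-\frac{\gamma}{qs}\Big(1-\frac1M\Big)v_1\Big\}^2+\frac{\gamma^2}{(qs)^2}\,\frac{M-1}{2M^2}\,Ev_2^2 .$$

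This is a uniformly continuous function of $(p,r,z,\gamma,1/M)$ on a compact set with $z\in[1/2,1]$.

Let $n_{00}$ count the units missed by both samples. At $z=1$,

$$\sum_i\ell(\omega_i)=Z_c+\gamma\Big(\frac{n_{00}}{qs}-M\Big),\qquad \Lambda=Mn_{00}-(M-A)(M-B),$$

so $M\Gamma=E(Z_c+\gamma Q)^2$. Consequently $\Gamma_k=j_k(1/M_k)+o(1)$, uniformly in $k$ and $|\tau|\le\tau_0$. The total information is at most $w^TJ_+w+o(1)=1+o(1)$.

**The risk.** Give $\tau$ the prior density $\tau_0^{-1}\cos^2\{\pi\tau/(2\tau_0)\}$, whose Fisher information is $\pi^2/\tau_0^2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error below by the reciprocal of the sum of the prior information and the average model information. Here this bound is at least $\{1+o(1)+\pi^2/\tau_0^2\}^{-1}$.

Apply it to $u^T(\hat\beta-\beta)/\sigma_N$, clipped to $[-\tau_0,\tau_0]$. The squared error of this estimator of $\tau$ is at most the loss defining $R$, with $L=4\tau_0^2$. By Markov's inequality, the probability of deleting more than $N^{3/4}$ units tends to zero. Since the loss is bounded,

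$$R(\hat\beta;u,J_+)\ge(1+\pi^2/\tau_0^2)^{-1}.$$

Letting $\tau_0\to\infty$ proves (b).

### A.3 Part (c)

The function $j$ is uniformly Lipschitz, so $J_+-J_0=O(K)$. If $K/N\to0$, part (b) shows that BLU is locally minimax.

Otherwise, take a subsequence along which $K/N$ has a positive limit, $J_0/N\to\bar J$ and $W/N\to\bar W$. The intercept ensures that $\bar W\ne0$. Thus some $u$ satisfies

$$u^T(\bar J+\delta\bar W)^{-1}u<u^T\bar J^{-1}u .$$

Over $\mathcal N$, the matrices $J_0$ and $W$ change by $o(N)$. Part (a), applied along arbitrary sequences in $\mathcal N$, gives $R(\hat\beta_t;u,J_0)<1$. ∎

## Appendix B. Proof of Theorem 3.2

We use Theorems 25.20 and 25.21 of van der Vaart (1998). Suppose that a parameter is pathwise differentiable relative to a convex cone of scores, and that its gradient $\psi$ lies in the closed linear span of that cone. Then the limit law of every regular estimator has $N(0,E\psi\psi^T)$ as a convolution factor. For any subconvex loss, the local asymptotic minimax risk is at least the risk of this normal law.

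**The space $\mathcal Z$.** By Cauchy–Schwarz and (2),

$$E(\mathcal D_c\varphi)^2\le M_{\max}E\,\mathcal D_c(\varphi^2)\le C\,E\varphi^2.$$

The same bound holds for $\mathcal D_r$, so $\mathcal L$ is bounded on $L^2(P)$. Also, $\mathcal Z$ is closed under multiplication by bounded functions of $x$.

Let $G^\downarrow$ be the law of a cell after each of its units is deleted independently with probability $1/2$. Let $P^\downarrow$ be the corresponding law of $O$. A given set of units is missed by both samples with probability at least $(qs)^{M_{\max}}$. On that event, the data are distributed as if those units had been deleted. Therefore $P^\downarrow\le CP$. We claim that

$$\mathcal Z=\{g\in L^2(P):\ E[g\mid x,Y]=0\text{ for }G^\downarrow\text{-almost every }(x,Y)\}. \tag{11}$$

Theorem 2.1 gives the inclusion from left to right.

For the converse, recursion (3) has finitely many steps, each bounded on $L^2(P)$. It produces $\varphi\in L^2(P)$ such that $\tilde g=g-\mathcal L\varphi$ vanishes when $A\ne B$. Suppose that $\tilde g=0$ almost surely on $\{A=B<m\}$. This also holds under $P^\downarrow$, so $(pr)^m\tilde g(x,Y,m)=0$ for $G^\downarrow$-almost every cell of size $m$. The law of $(x,Y_c)$ under $P$ is absolutely continuous with respect to $G^\downarrow$. Thus $\tilde g=0$ almost surely on $\{A=B=m\}$, and induction proves (11).

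Since $P^\downarrow\le CP$, the right side of (11) is closed.

**The efficient influence function.** Consider the paths

$$\big(\beta+\tau w,\ G+\tau c(G'-G)\big),\qquad\tau\downarrow0,$$

where $w$ is any vector, $c\ge0$, and $G'$ has a bounded density with respect to $G^\downarrow$. Let $P'$ be the law of $O$ under $(\beta,G')$. Since $P'\le C'P$ and $M$ is bounded, the densities of these paths with respect to $P$ have bounded first and second derivatives in $\tau$. Their scores,

$$w^Tx\,E[Z_c\mid O]+c\,(dP'/dP-1),$$

form a convex cone. By (11), a mean-zero $g$ is orthogonal to this cone exactly when

$$g\in\mathcal Z,\qquad E[gxZ_c]=0. \tag{12}$$

Since $h_0D\in\mathcal Z$, we have $J\succeq E[Mj(0)xx^T]\succ0$. The definitions in (5) give

$$E[\psi_\beta x^TZ_c]=I,\qquad E[\psi_\mu xZ_c]=0,$$

$$E_{P'}\psi_\beta=0,\qquad E_{P'}\psi_\mu=\frac{E_{G'}\sum_{y\in Y}(y-\mu)}{E_GM}.$$

These match the derivatives of $\beta$ and $\mu$ along the paths, so $(\psi_\beta,\psi_\mu)$ is a gradient.

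Any $g$ satisfying (12) is orthogonal to $T-\Pi T$. It is also orthogonal to $xe$, since $E[gxe]=E[gxZ_c]=0$. The gradient therefore lies in the closed linear span of the cone and is efficient.

**The estimator.** The preliminary estimators are $\sqrt K$-consistent, as in Appendix A.1. Apply Hoeffding's inequality and a union bound to the $O(n^2)$ coefficients of the two quadratic criteria at the true parameter. These coefficients are uniformly Lipschitz in $(\beta,\mu)$. Uniformly over $\mathcal F$, the averaged criteria are therefore within $O_p\{(\log K)^{5/2}K^{-1/2}\}$ of their expectations at the true parameter.

By (2), these expectations equal $\|\mathcal L\varphi-e\|^2$ and $\|\mathcal L\varphi-\Pi T\|^2$, up to additive constants. The $\xi_l$ span an algebra that contains the constants and separates points of the compact sample space. By the Stone–Weierstrass theorem, their span is dense in $L^2(P)$. Every finite linear combination eventually lies in $\mathcal F$, and $\mathcal L$ is bounded. Hence

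$$\|\mathcal L\hat\varphi_1-e\|+\|\mathcal L\hat\varphi_2-\Pi T\|\to_p0.$$

Given the first fold, both differences have mean exactly zero. By Chebyshev's inequality, replacing the estimating functions at the true parameter by $xe$ and $T-\Pi T$ changes their second-fold averages by $o_p(K^{-1/2})$.

The first two derivatives of the estimating functions in $(\beta,\mu)$ are $O(\log K)$. Also $\partial_\beta\mathcal L\varphi=-x\theta_c\mathcal D_c\varphi$, $E\,\partial_\beta T=-E[xTZ_c]$ and $E\,\partial_\mu T=-EM$. By (2), the averaged Jacobian converges in probability, uniformly between the preliminary and true values, to

$$-\begin{pmatrix}J&0\\ \kappa^TJ&EM\end{pmatrix}.$$

Each Newton step thus has influence function (5) on its fold. The fold proportions tend to $1/2$, so the average has this influence function on the whole sample.

**The finite population mean.** The statistic $\mu_K$ has influence function

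$$\sum_{y\in Y}(y-\mu)/EM=E[\psi_\mu\mid x,Y].$$

Subtracting it from $\psi_\mu$ gives the limit $N(0,V_\mu)$. Any other regular asymptotically linear estimator has influence function $\psi_\mu+g$, with $g$ as in (12). This $g$ is orthogonal to $\psi_\mu$ and to all functions of $(x,Y)$. The variance about $\mu_K$ is therefore $V_\mu+Eg^2$. ∎

## Appendix C. Proof of Theorem 3.3

The projection $\Pi$ commutes with multiplication by bounded functions of $x$. In parts (a) and (b) we may therefore condition on $x$, and we omit it from the notation. For every $g\in\mathcal Z$,

$$Ee^2\ge2E[gZ_c]-Eg^2. \tag{13}$$

Set $Q=0$ in empty cells. We show that $Q$ is orthogonal to $\mathcal Z$. Fix a cell, and let $g=\mathcal L\varphi$. Conditional on unit $i$ being missed by both samples, $g$ has the law it would have in the cell without $i$, and so has mean zero. Summing over $i$ gives $E[g\,n_{00}]=0$.

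Given $Y_c$ and $B$, the reference units form a uniform subset of the cell. Hence $E[n_{00}\mid Y_c,B]=(M-A)(M-B)/M$, and $E[gQ]=0$. Since $e$ is a function of $O$, it follows that for every $\gamma$,

$$Ee^2\le E\{E[Z_c+\gamma Q\mid O]\}^2\le E(Z_c+\gamma Q)^2. \tag{14}$$

**Part (a).** Average (10) over cells and minimize over a constant $\gamma$. Since $P(M\ge1)=EM/\lambda$, (14) gives $Ee^2\le EM\,j(1/\lambda)$. By (9) and (13), $Ee^2\ge EM\{j(0)+\delta/\lambda\}$. The function $j$ is strictly increasing and uniformly Lipschitz, which proves (a).

**Part (b).** Let

$$\alpha=P^*(I_c=0\mid Y_c)=E^*[1-A/M\mid Y_c].$$

Then $E^*\alpha^2=q(q+\rho_0p)$. By (1), $j(\rho)/r\to q(q+\rho p)$ uniformly in $\rho\in[0,1]$. It therefore suffices to prove that

$$Ee^2/(r\,EM)\to E^*\alpha^2 . \tag{15}$$

For the lower bound, take $g=r\mathcal L\alpha=-B\alpha+O(r)$. By (2), $E[gZ_c]=r\,EM\,E^*\alpha^2$. Also $Eg^2=r\,EM\,E^*\alpha^2+O(r^2)$. Now apply (13).

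For the upper bound, take $\gamma=q$ in (14). Then

$$Z_c+qQ=-(Z_r/s)(1-A/M).$$

Since $M$ is bounded, $Z_r/s$ differs from $\mathbf 1[B=1]$ by $O(r)$ in $L^2$. Moreover, $P(B=1\mid Y,Y_c)=Mr\{1+O(r)\}$. It follows that

$$E[1-A/M\mid Y_c,B=1]=\alpha\{1+O(r)\}.$$

Thus (14) gives $Ee^2\le r\,EM\,E^*\alpha^2+O(r^{3/2})$, proving (15).

If all occupied cells have size $\lambda$, then $\alpha=1-A/\lambda$, whose variance is $pq/\lambda$.

Under C4, $Y_c$ is independent of $M$ given $A$. Taking $\varphi=\mathbf 1[A=a]$ in (2) gives

$$E\{M\mathbf 1[A=a]\}=af_a+\theta_c(a+1)f_{a+1}.$$

Dividing $E\{A\mathbf 1[A=a]\}=af_a$ by this quantity proves (6).

**Part (c).** Write $\varepsilon_i=y_i-m(x)$ and $\mathcal E=\sum_iI_{ci}\varepsilon_i$, so that $T=(\Delta A+\mathcal E)/p$. We have

$$\mathcal E\,\mathcal L\varphi=\mathcal L(\mathcal E\varphi)+\theta_c\sum_iI_{ci}\,\varepsilon_i\,\varphi(x,Y_c\setminus y_i,B).$$

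Under C4, each summand has mean zero given $(x,M)$. Thus $\mathcal E$ is orthogonal to $\mathcal Z$, and $\Pi T=\Delta e/p$.

Since $E[(Z_c-e)^2\mid x]=E[M\mid x]\{pq-j(\rho)\}$, we obtain $\kappa=J^{-1}\mathbf d$. Furthermore,

$$EM\{\psi_\mu-E[\psi_\mu\mid x,Y]\}=\sum_i\Big(\frac{I_{ci}}p-1\Big)\varepsilon_i+\frac{\Delta}{p}(Z_c-e)-\kappa^Txe .$$

The first two terms are orthogonal to $\mathcal Z$, and the third lies in $\mathcal Z$. Given $x$, the first term is also orthogonal to $Z_c$. The three terms are therefore mutually orthogonal, and adding their second moments gives the first formula in (c).

In a saturated model,

$$\mathbf d^TJ^{-1}\mathbf d=E\left[M\Delta^2\,\frac{\{pq-j(\rho)\}^2}{p^2j(\rho)}\right].$$

The total coefficient of $M\Delta^2$ is then

$$q^2\left\{\frac1{j(\rho)}-\frac1{pq}\right\}=\frac{\theta_r}{1+\rho p/q},$$

which proves (7). ∎
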